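# The Price of Local Fairness Budgets in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to learn a fair classifier from decentralized data is to give each client a budget on its own demographic disparity and run FedAvg. Zeng, Chen and Lee showed that this method can reach perfect global fairness, and left its accuracy–fairness tradeoff open. We determine exactly how much accuracy it loses in the worst case, relative to centralized fair learning, when the budgets are chosen optimally. The answer is an explicit function of the target disparity, the minority share $q$, and the heterogeneity of the group proportions. With equal proportions and perfect fairness it is $q(1-q)$. A search over one scalar attains this guarantee. With equal proportions, beating the guarantee by any constant is NP-hard and takes exponentially many black-box training runs, even when some budget vector nearly matches centralized learning.

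## 1 Introduction

Demographic parity asks a classifier to accept two groups at the same rate. When the data are spread over many clients, the requirement concerns the pooled population, which no client sees. Zeng, Chen and Lee [1] compare three approaches to this problem.

**Local Fair Training + Ensemble (LFT+Ensemble).** Each client trains its own model under a budget $\varepsilon_i$ on its local disparity. The predictions are then averaged.

**Local Fair Training + FedAvg (LFT+FedAvg).** The clients jointly train one model, which must respect every budget $\varepsilon_i$.

**Centralized Fair Learning (CFL).** The model is trained on the pooled data under a constraint on the global disparity. The algorithm FedFB of [1] is designed to imitate this benchmark.

**Goal and Main Contributions.** Theorem 3 of [1] shows that, with equal group proportions, LFT+FedAvg reaches zero disparity where LFT+Ensemble may not. Lemma 4 of [1] separates LFT+FedAvg from CFL, using clients that each hold a single group. Both results optimize over the budgets and measure only fairness. Since a constant classifier is perfectly fair, they leave the following question, which [1] lists as open.

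> *With the best possible budgets, how close can LFT+FedAvg come to the accuracy of CFL?*

Our contributions are as follows.

- We find the exact worst-case accuracy gap between optimally tuned LFT+FedAvg and CFL along the whole tradeoff curve, for equal and unequal group proportions (Thm. 1).
- We give two clients with equal proportions on which LFT+Ensemble is perfectly fair and beats every perfectly fair output of LFT+FedAvg by almost $1/8$ in accuracy (Cor. 3).
- We show that the worst-case gap is also a computational threshold. It can be attained in polynomial time (Prop. 4). Improving on it is intractable even when the optimal gap is nearly zero (Thms. 5 and 6).

## 2 Related work

**Model Fairness.** Menon and Williamson [2] showed that the optimal centralized fair classifier applies a threshold in each group. We use their Lagrangian viewpoint, as does [1].

**Federated Fair Learning for Group Fairness.** The closest work is [1], which studies FedAvg [3] combined with local constraints. Cui et al. [4] also use per-client budgets and suggest trying several combinations. Wang et al. [5] bound global disparity by local disparity plus a heterogeneity term. Our Lemma 7(i) is a variant of their bound, which does not involve accuracy.

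Hamman and Dutta [6] and Duan et al. [7] express the accuracy cost of given local and global constraints as a convex program for a given distribution. The optimal classifiers under both kinds of constraint are characterized in [8, 9], and Xue and Yu [10] study the problem under differential privacy. In these formulations the global constraint is imposed directly. In LFT+FedAvg it must be met through the choice of local budgets. To our knowledge, neither the worst-case cost of this restriction nor the complexity of the choice was known.

**Bi-level Optimization.** Choosing budgets is a linear bi-level program, and such programs are NP-hard in general [11]. We need hardness for the special constraints of demographic parity, with the optimal additive gap. Our black-box bound follows the classical method of hiding the optimum among many indistinguishable instances [12].

## 3 Analysis of the LFT+FedAvg tradeoff

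This section states the exact gap and its consequences. The proofs are in Sec. A.

**Problem Setting.** We use the population model of [1]. There are $I$ clients of equal size. A sample has a feature $\mathrm x\in\mathbb R$, a group $\mathrm a\in\{0,1\}$, a client index $\mathrm i$, and a label $\mathrm y\sim\mathrm{Bern}(\eta(\mathrm x))$, where $\eta$ is strictly increasing. Let $q_i=\mathbb P(\mathrm a=1\mid \mathrm i=i)\in(0,1)$ and $q=\mathbb P(\mathrm a=1)$. We name the groups so that $q\le 1/2$.

A classifier $f(x,a)\in[0,1]$ predicts $\hat{\mathrm y}\sim\mathrm{Bern}(f(\mathrm x,\mathrm a))$. Classifiers that agree almost surely are identified. We call $|2\eta(x)-1|$ the *margin* of $x$ and assume it is almost surely positive, as it is when $\mathrm x$ is continuous. The Bayes classifier is $f^B=\mathbf 1\{\eta>1/2\}$, and the excess error of $f$ over $f^B$ is
$$R(f)=\mathbb E\big[\,|2\eta(\mathrm x)-1|\;|f-f^B|\,\big].$$
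The global mean difference is
$$\mathrm{MD}(f)=\mathbb P(\hat{\mathrm y}=1\mid \mathrm a=0)-\mathbb P(\hat{\mathrm y}=1\mid \mathrm a=1),$$
and $\mathrm{MD}_i(f)$ is the same quantity at client $i$. The disparity of $f$ is $|\mathrm{MD}(f)|$. As in [1], the two methods are identified with optimization problems:
$$\text{LFT+FedAvg}(\boldsymbol\varepsilon):\quad \min_f R(f)\ \text{ s.t. } |\mathrm{MD}_i(f)|\le\varepsilon_i\ \text{ for all } i,$$
$$\text{CFL}(d):\quad \min_f R(f)\ \text{ s.t. } |\mathrm{MD}(f)|\le d.$$

Call $f$ *reachable* if it solves LFT+FedAvg$(\boldsymbol\varepsilon)$ for some $\boldsymbol\varepsilon\in[0,1]^I$. When there are several solutions, all count as reachable, so our lower bounds hold even under the most favorable tie-breaking. Let $f^\star$ solve CFL$(d)$, and define
$$\mathrm{Gap}(d)=\inf\{R(f): f\text{ reachable},\ |\mathrm{MD}(f)|\le d\}-R(f^\star).$$

We measure heterogeneity by the total variation distance between the laws of $\mathrm i$ in the two groups:
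$$\tau=\frac{1}{2Iq(1-q)}\sum_i|q_i-q|.$$
The setting of Theorem 3 of [1] is $\tau=0$.

### 3.1 The exact gap between LFT+FedAvg and CFL

**Theorem 1 (Worst-case accuracy gap).** *Let $0<q\le1/2$ and $0\le\tau\le d<1$. The supremum of $\mathrm{Gap}(d)$, over all numbers of clients and all distributions with these values of $q$ and $\tau$, equals*
$$G(q,\tau,d)=\max_{0<\theta\le\min\{1-\tau,\,(1+d)/2\}}(\theta+\tau-d)\,\min\Big\{1-q,\ \frac q\theta,\ \frac{q(1+d-\theta)}{\theta}\Big\}.$$
*It is approached by distributions with continuous features, logistic $\eta$, at most three types of client, and $R(f^\star)\to0$.*

The range $d\ge\tau$ is the whole range of interest. In the same examples no reachable classifier has disparity below $\tau$.

**Corollary 2 (Equal group proportions).**
$$G(q,0,d)=\begin{cases}(1-q)\big(q-(1-q)d\big), & 0\le d\le \frac{q^2}{1-q^2},\\[2pt] q\big(\sqrt{1+d}-\sqrt d\big)^2, & \frac{q^2}{1-q^2}\le d\le\frac13,\\[2pt] q(1-d)/2, & \frac13\le d<1.\end{cases}$$
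*In particular, the worst-case gap at perfect fairness is $q(1-q)$.*

The following special case shows where the loss comes from.

**Example 1.** Take two clients with $q_0=q_1=1/2$. At the first, almost all labels in group 0 are positive and almost all labels in group 1 are negative. At the second, $f^B$ rejects everyone, but group 1 lies just below the decision boundary. CFL accepts these borderline points and becomes perfectly fair at almost no cost. Doing so makes the second client locally unfair, and no budget can ask for that. LFT+FedAvg must instead equalize the rates at the first client, which costs almost $1/4$.

**Remark 1.** Tuning matters. The proof in [1] reaches perfect fairness with $\boldsymbol\varepsilon=\mathbf 0$, and this choice can lose almost $1/2$ for every $q$. Take one interval where $\eta\approx1$ and one where $\eta\approx0$. Use four clients, one for each way of placing each group uniformly on one of the intervals. Then $f^B$ is globally fair and almost always correct, while zero budgets force all acceptance rates to be equal. This is a variant of the XOR example in [6].

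**Remark 2.** $G$ is nondecreasing in $\tau$, as one sees by using $\theta+\tau-d$ as the variable. For instance,
$$G(1/2,\tau,d)=\min\Big\{\frac{1-d}4+\frac\tau2,\ \frac{1-d}2\Big\}.$$
This is a worst-case counterpart of the widening gap observed numerically in [1].

### 3.2 LFT+Ensemble can be more accurate than LFT+FedAvg

The two-client experiments of [1] show ordered tradeoff curves, while a three-client experiment shows a reversal. A large reversal is already possible with two clients. As in [1], each member of the ensemble is the group-wise threshold rule that solves its local problem.

**Corollary 3.** *For every $\delta>0$ there are two clients with $q_0=q_1=1/2$ and continuous features such that, at zero disparity, CFL has $R\le\delta$, LFT+Ensemble attains $R\le1/8+\delta$, and every reachable classifier has $R\ge1/4-\delta$.*

## 4 Choosing the budgets

The definition of $\mathrm{Gap}(d)$ assumes that the best budgets are known. Can they be found?

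### 4.1 One scalar suffices to attain the worst-case gap

If $f^B$ has disparity at most $d$, no constraint is needed. Otherwise suppose that $\mathrm{MD}(f^B)>d$; the other sign is symmetric. Put $w_{i,a}=\mathbb P(\mathrm i=i\mid\mathrm a=a)$ and $m_i=\min\{w_{i,0},w_{i,1}\}$, so that $\sum_i m_i=1-\tau$. We penalize only the clients whose disparity has the same sign as the global disparity of $f^B$:
$$\Phi(f)=\sum_i m_i\max\{\mathrm{MD}_i(f),0\}.$$
For $t\in[0,\infty)$, let $M_t$ be the set of minimizers of $R+t\Phi$. Let $M_\infty$ be the set of minimizers of $R$ subject to $\Phi=0$.

**Proposition 4.** *Let $\tau\le d<\mathrm{MD}(f^B)$. Some $M_t$ contains a classifier $f$ with $\mathrm{MD}(f)=d$. Every such $f$ solves LFT+FedAvg with budgets $\varepsilon_i=|\mathrm{MD}_i(f)|$ and satisfies $R(f)\le R(f^\star)+G(q,\tau,d)$. For finitely supported rational inputs, such an $f$ can be found in polynomial time.*

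Here the input lists $d$, the probabilities of the support points, and the values of $\eta$ on them.

### 4.2 Beating the worst-case gap is intractable

Fix rational $q\in(0,1/2]$ and $d\in[0,1)$. Write $G=G(q,0,d)$ and fix $0<\delta<G/2$. The next two theorems are proved in Sec. B.

**Theorem 5 (Hardness with full information).** *For finitely supported rational inputs with all $q_i=q$, it is NP-hard to distinguish $\mathrm{Gap}(d)\le\delta$ from $\mathrm{Gap}(d)\ge G-\delta$.*

In practice budgets are tuned by trial. A *run* takes a budget vector and returns a solution of LFT+FedAvg, together with the joint law of $(\hat{\mathrm y},\mathrm y,\mathrm a)$ at every client. Ties are broken by any fixed rule that depends only on the set of solutions. A *tuner* chooses its runs adaptively and may be randomized.

**Theorem 6 (Exponentially many runs).** *For each $n\ge2$ there is a family of $2^n$ distributions with continuous features, $I=O(n)$ clients, all $q_i=q$, and the same pooled law, with the following properties.*

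1. *In each distribution, some budget vector has a unique solution, and this solution has disparity $d$ and $R\le\delta$.*
2. *On a uniformly random member of the family, the probability that any of a tuner's first $Q$ runs returns $f$ with $|\mathrm{MD}(f)|\le d$ and $R(f)<R(f^\star)+G-\delta$ is at most $Q\,2^{-n}$.*

For balanced groups and perfect fairness, these instances admit budgets that lose almost nothing. Yet it takes $2^{\Omega(I)}$ runs to find budgets that lose noticeably less than 25 points of accuracy.

## 5 Conclusions

**Summary.** With equal group proportions, the fairness guarantee of [1] for LFT+FedAvg can be supplemented by an accuracy guarantee of $G(q,0,d)$, and by no smaller one. Efficient tuning cannot beat this guarantee even on instances that admit nearly lossless budgets, unless P = NP. The case for sharing a global fairness signal, as FedFB does, therefore holds even when all clients have the same demographics.

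**Open questions.** **(Theory)** Our characterization is worst-case and concerns the population problem with two groups. The gaps for more groups, for equalized odds, and for each fixed number of equal-sized clients remain to be found. **(Algorithm)** Which natural assumptions on the distributions make optimal tuning tractable?

## A Appendix - Tradeoff analysis

Sec. A.1 proves Prop. 4, and with it the upper bound of Thm. 1. Sec. A.2 proves the lower bound, and Sec. A.3 proves the corollaries.

### A.1 The upper bound

Let $r_{i,a}(f)=\mathbb P(\hat{\mathrm y}=1\mid \mathrm a=a,\mathrm i=i)$. The vector $(R,(r_{i,a}))$ is an affine, weak\*-continuous function of $f$. Its range is therefore compact and convex, and all minima below are attained.

If $|\mathrm{MD}(f^B)|\le d$, the budgets $\varepsilon_i=1$ give $\mathrm{Gap}(d)=0$. Otherwise we may assume $\mathrm{MD}(f^B)>d$. Indeed, with $\pi_a=\mathbb P(\mathrm a=a)$, the argument uses only that $\{\pi_0,\pi_1\}=\{q,1-q\}$, so the groups may be swapped.

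**Lemma 7.** *(i) Every $f$ satisfies $\mathrm{MD}(f)\le\tau+\Phi(f)$.*

*(ii) Every $f\in M_t$ solves LFT+FedAvg with budgets $\varepsilon_i=|\mathrm{MD}_i(f)|$.*

*(iii) There are $t\in(0,\infty]$ and $f\in M_t$ with $\mathrm{MD}(f)=d$.*

*Proof.* (i) We have
$$\mathrm{MD}=\sum_i m_i\mathrm{MD}_i+\sum_i(w_{i,0}-m_i)r_{i,0}-\sum_i(w_{i,1}-m_i)r_{i,1}\le\Phi+\tau.$$

(ii) Suppose that $g$ meets these budgets and $R(g)<R(f)$. Let $f_s=(1-s)f+sg$ for small $s>0$. If $\mathrm{MD}_i(f)\ge0$, then $\mathrm{MD}_i(f_s)\le\mathrm{MD}_i(f)$. If $\mathrm{MD}_i(f)<0$, then $\mathrm{MD}_i(f_s)<0$. So $\Phi(f_s)\le\Phi(f)$ and $R(f_s)<R(f)$, contradicting $f\in M_t$.

(iii) Each $\mathrm{MD}(M_t)$ is a nonempty compact interval. We claim that these intervals have a closed graph over $t\in[0,\infty]$. At finite $t$, this follows by passing to the limit in the optimality inequality. Now let $t_k\to\infty$ and $f_k\in M_{t_k}$. Comparison with a constant classifier gives $\Phi(f_k)\le1/t_k$. Also $R(f_k)\le R(g)$ whenever $\Phi(g)=0$. Every limit point thus lies in $M_\infty$, which proves the claim.

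It follows that the sets $\{t:\min\mathrm{MD}(M_t)\le d\}$ and $\{t:\max\mathrm{MD}(M_t)\ge d\}$ are closed. They cover $[0,\infty]$. The first contains $\infty$ by (i), and the second contains $0$ because $M_0=\{f^B\}$. By connectedness they share a point $t$, and then $d\in\mathrm{MD}(M_t)$. Since $\mathrm{MD}(f^B)>d$, we have $t>0$. ∎

**Lemma 8.** *If $f\in M_t$ and $\mathrm{MD}(f)=d$, then $\Gamma:=R(f)-R(f^\star)\le G(q,\tau,d)$.*

*Proof.* Assume $\Gamma>0$. Let $u_0$ be the acceptance rate of group 0 under $f^\star$, and let $u_1$ be the rejection rate of group 1. Then
$$u_0,u_1\le1,\qquad u_0+u_1=1+\mathrm{MD}(f^\star)\le1+d.$$
We compare $f$ with three classifiers.

- For $f^\star$ itself, $\Phi(f^\star)\le\min\{u_0,u_1\}$. This holds because $\max\{\mathrm{MD}_i,0\}\le\min\{r_{i,0},1-r_{i,1}\}$ and $m_i\le w_{i,a}$.
- Changing $f^\star$ to reject all of group 0 gives $\Phi=0$ and adds at most $\pi_0u_0$ to $R$.
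- Changing $f^\star$ to accept all of group 1 gives $\Phi=0$ and adds at most $\pi_1u_1$ to $R$.

By Lemma 7(i), $\Phi(f)\ge d-\tau\ge0$. Put $\ell=\min\{t,1-q\}>0$. Optimality of $f$ gives
$$\Gamma+\ell(d-\tau)\le\min\{t,\pi_a\}\,u_a\qquad(a=0,1).\tag{1}$$
This includes the case $t=\infty$, in which $\Phi(f)=0$ and hence $d=\tau$.

Next we show that
$$\Gamma\le\ell(1-d).\tag{2}$$

*Case 1: $t\le1-q$.* Comparison with $f^\star$ gives $\Gamma+t(d-\tau)\le t\Phi(f^\star)\le t(1-\tau)$, which is (2).

*Case 2: $t>1-q$.* Replace $f$ by $\min\{f,f^B\}$ on group 0 and by $\max\{f,f^B\}$ on group 1. This does not increase $\Phi$, and it decreases $R$ unless it changes nothing. So $f\le f^B$ on group 0 and $f\ge f^B$ on group 1. Since margins are at most 1,
$$\Gamma\le R(f)\le(1-q)\big(\mathrm{MD}(f^B)-\mathrm{MD}(f)\big)\le(1-q)(1-d).$$

Now define $\theta>0$ by $\Gamma=\ell(\theta+\tau-d)$. By (2), $\theta\le1-\tau$. Inequality (1) reads $\ell\theta\le\min\{t,\pi_a\}u_a$. As $\min\{t,\pi_a\}\le\ell$, we get $\theta\le u_0$ and $\theta\le u_1$. Consequently $\theta\le(1+d)/2$, and both $u_a$ are at most $\min\{1,1+d-\theta\}$. Applying (1) to the group with $\pi_a=q$ gives $\ell\theta\le q\min\{1,1+d-\theta\}$. Hence
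$$\ell\le\min\Big\{1-q,\ \frac q\theta,\ \frac{q(1+d-\theta)}\theta\Big\},$$
and $\Gamma\le G(q,\tau,d)$. ∎

*Proof of Prop. 4.* Only the running time remains. For finite support, $M_t$ is given by the optimal face of a linear program whose objective is affine in $t$. This face changes only at breakpoints, which are rationals of polynomial bit size. Linear programming decides whether $\mathrm{MD}(M_t)$ contains $d$, lies above $d$, or lies below $d$.

At $t=0$ the interval lies above $d$. Beyond the last breakpoint it does not, because there $M_t\subseteq M_\infty$ by the closed graph property. Bisect between these two values, stopping if $d$ is hit. After polynomially many steps the bracket contains at most one rational of breakpoint size. By the proof of Lemma 7(iii), it contains some $t$ with $d\in\mathrm{MD}(M_t)$. This $t$ is a breakpoint, since otherwise $M_t$ would be contained in the set of minimizers at one end of the bracket. Continued fractions recover $t$, and linear programming recovers $f$. ∎

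### A.2 The lower bound

Let $\eta$ be the logistic function. A *cell* is a short interval of features within one group, on which $f^B$ is constant. Every client with data in a cell is uniformly distributed on it. We specify a cell by its group, its Bayes label, and an open range for its margins. Finitely many such cells can always be chosen disjoint.

**The construction.** Take $\theta>0$ and $\xi>0$ with $\theta+\tau+\xi<1$, a number $u\in[\theta,1-\xi]$, and a small $\beta>0$. Put
$$c=\min\{1-q,\ qu/\theta\}.$$
There are three types of client. When $\tau=0$, we set $\xi=0$ and omit the last type.

| Type | Share of group 0 | Share of group 1 | Group 0 data | Group 1 data |
|---|---|---|---|---|
| split | $\theta$ | $\theta$ | $E$ | $S$ |
| low | $1-\theta-\tau-\xi$ | $1-\theta-\xi$ | $U$ | $S$ and $T$ |
| high | $\tau+\xi$ | $\xi$ | $V$ | $V'$ |

The low clients divide their group 1 data so that $S$ holds a share $u$ of all of group 1. The Bayes classifier accepts $E,V,V'$ and rejects $S,T,U$. The margins are as follows.

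- On $S$, the margin exceeds $1-\beta$.
- On $E$, the margin multiplied by $1-q$ lies in $\big((1-2\beta)c,(1-\beta)c\big)$.
- On $T$ and $V$, the margin is below $\beta$.
- On $U$ and $V'$, the margin is any positive value.

The split type makes up a fraction $\theta$ of the population, and the high type a fraction $(1-q)\tau+\xi$. If both fractions are rational, the types can be divided into clients of equal size. All $q_i$ lie in $(0,1)$, and the heterogeneity is exactly $\tau$.

**Lemma 9.** *If $f$ differs from $f^B$ outside $E$, then some $g$ that equals $f^B$ outside $E$ has $R(g)<R(f)$ and $|\mathrm{MD}_i(g)|\le|\mathrm{MD}_i(f)|$ for all $i$. Hence every reachable classifier equals $f^B$ outside $E$.*

*Proof.* Let $e$ and $b$ be the averages of $f$ on $E$ and $S$. Split clients have $\mathrm{MD}_i(f)=e-b$. Let $g=f^B$ outside $E$. On $E$, let $g$ be $f$ scaled down to have average $\max\{e-b,0\}$. Then $\mathrm{MD}_i(g)=\max\{e-b,0\}$ at split clients, and $\mathrm{MD}_i(g)=0$ at all others.

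The change on $E$ increases $R$ by at most $(1-\beta)c\theta b\le(1-\beta)qub$. If $b>0$, the change on $S$ decreases $R$ by more than $(1-\beta)qub$. Any change on another cell strictly decreases $R$. ∎

*Proof of the lower bound in Thm. 1.* Let $\theta^\star$ attain the maximum that defines $G$. The value at the right endpoint of the range is positive, so $\theta^\star+\tau>d$. Choose a rational $\theta$ slightly below $\theta^\star$. If $\tau>0$, choose a small $\xi$ with $(1-q)\tau+\xi$ rational. Set $u=\min\{1-\xi,\,1+d-\theta\}$, which is at least $\theta$.

We have $\mathrm{MD}(f^B)=\theta+\tau>d$. Reversing the labels on $T$ and $V$ gives mean difference $\theta+u-1\le d$. A mixture of the two classifiers has mean difference $d$, so $R(f^\star)\le\beta$.

By Lemma 9, a reachable $f$ with average $e$ on $E$ has $\mathrm{MD}(f)=\tau+\theta e$. If this is at most $d$, then
$$R(f)\ge(1-2\beta)\,c\,\theta(1-e)\ge(1-2\beta)\,c\,(\theta+\tau-d).$$
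As $\beta,\xi\to0$ and $\theta\to\theta^\star$, the right side tends to $G(q,\tau,d)$. ∎

### A.3 Proofs of the corollaries

*Proof of Cor. 2.* Only $\theta>d$ matters, so the term $q/\theta$ can be dropped. For $\theta\le q(1+d)$ the objective is $(1-q)(\theta-d)$, which is increasing. For $\theta\ge q(1+d)$ it equals
$$q\Big(1+2d-\theta-\frac{d(1+d)}\theta\Big),$$
which is concave with its peak at $\sqrt{d(1+d)}$. The maximizer is therefore this peak clipped to $[q(1+d),(1+d)/2]$. Substitution gives the three cases. ∎

*Proof of Cor. 3.* Use the construction with $\tau=0$ and $q=\theta=u=1/2$, so that there is one split client and one low client. As above, $R(f^\star)\le\beta$, and every perfectly fair reachable classifier has $R\ge(1-2\beta)/4$.

Give the low client budget 1, so that its model is $f^B$, with $\mathrm{MD}=1/2$. Give the split client budget 0. Every margin on $E$ is smaller than every margin on $S$, so its local optimum rejects both cells. Its threshold rule [1, Lemma 7] accepts group 0 where $\eta>1/2+s$ and group 1 where $\eta>1/2-s$, for some $s$. Rejecting $E$ requires $2s\ge1-2\beta>\beta$. So this model accepts $T$ and rejects $E,S,U$. It has $\mathrm{MD}=-1/2$ and $R\le1/4+\beta$.

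The average of the two models has $\mathrm{MD}=0$ and $R\le1/8+\beta$. Take $\beta$ small. ∎

## B Appendix - Tuning analysis

We add $2n$ *extra* clients to the construction of Sec. A.2. They hold a little data in $T$, so their budgets can cause $T$ to be accepted. We arrange that this happens only when the budgets encode a hidden combinatorial solution.

### B.1 Certificates

Call the original clients *base* clients, and let $X$ be the set of extra clients. Fix a unit $\gamma>0$. For $\lambda\in\mathbb R^X$, put
$$J_\lambda(f)=R(f)+\gamma\sum_{i\in X}\lambda_i\mathrm{MD}_i(f).$$
Given $\boldsymbol\varepsilon$, a *minimizer of $J_\lambda$* always means a minimizer among the classifiers that meet the base clients' budgets. We say that $\lambda$ *certifies* $f$ if $f$ is a minimizer of $J_\lambda$ and, for every $i\in X$,
$$|\mathrm{MD}_i(f)|\le\varepsilon_i,\qquad\lambda_i\mathrm{MD}_i(f)=|\lambda_i|\varepsilon_i.$$
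In particular, $\lambda_i>0$ forces $\mathrm{MD}_i(f)\ge0$.

**Lemma 10.** *For every $\boldsymbol\varepsilon$, some $\lambda$ certifies some classifier. For any such $\lambda$, the classifiers it certifies are exactly the solutions of LFT+FedAvg$(\boldsymbol\varepsilon)$.*

*Proof.* A convex program with finite value and affine constraints has Kuhn–Tucker multipliers if some feasible point lies in the relative interior of its domain [13, Thm. 28.2]. Take the domain to be the range of $(R,(\mathrm{MD}_i))$. The map $f\mapsto1-f$ shows that this convex set is symmetric about the image of $f\equiv1/2$. That point is therefore in the relative interior, and it is feasible.

For each $i\in X$, let $\gamma\lambda_i$ be the multiplier of $\mathrm{MD}_i\le\varepsilon_i$ minus that of $-\mathrm{MD}_i\le\varepsilon_i$. Any solution minimizes the full Lagrangian and satisfies complementary slackness, so $\lambda$ certifies it.

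Now let $\lambda$ certify $f$, and let $g$ meet all budgets. Then
$$R(g)\ge J_\lambda(g)-\gamma\sum_{i\in X}|\lambda_i|\varepsilon_i\ge J_\lambda(f)-\gamma\sum_{i\in X}|\lambda_i|\varepsilon_i=R(f).$$
Equality holds exactly when $\lambda$ certifies $g$. ∎

### B.2 The common construction

**Base clients.** Fix a rational $\theta\in(d,(1+d)/2)$ at which the objective defining $G$ exceeds $G-\delta/2$. Let $\beta<\min\{\delta,1/10\}$ be a small rational depending only on $q,d,\delta$. Take $I_0=O(n)$ base clients, with $\theta I_0$ an integer and $2n\le\beta I_0$, and let $I=I_0+2n$.

The base clients follow Sec. A.2 with $\tau=0$ and
$$u=1-\theta+\frac{Id-A}{I_0}.$$
Each proof below specifies the number $A$, with $|A|\le2n$. Then $|u-(1+d-\theta)|\le2\beta$, so $\theta<u<1$ for small $\beta$. The choice of $u$ has the following purpose. Suppose that $f$ accepts $T$, equals $f^B$ on $E,S,U$, and has $\sum_{i\in X}\mathrm{MD}_i(f)=A$. Then
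$$\mathrm{MD}(f)=\frac{I_0(\theta+u-1)+A}{I}=d.\tag{3}$$

**Prices and loads.** The extra clients have $q_i=q$. Their data lie in $T$ and in *new* cells, which no base client uses. For a cell $z$, the *mass* $p_i(z)$ is its probability at client $i$ conditional on its group. Let $\mathbb P(z)$ be its pooled probability.

The *price* of a point of $z$ is its margin times $\mathbb P(z)/\gamma$. The *load* on $z$ is $\sum_{i\in X}\lambda_ip_i(z)$. On new cells, $J_\lambda$ is minimized pointwise, which gives two rules.

- On a Bayes-rejected cell of group 1, or a Bayes-accepted cell of group 0, the Bayes label is kept where the price exceeds the load. It is reversed where the load exceeds the price.
- A Bayes-rejected cell of group 0 stays rejected if its load is nonnegative.

If all base budgets equal 1, the first rule also applies to $T$, and the cells $E,S,U$ keep their Bayes labels.

We specify the margins of $T$ and of most new cells through open ranges for their prices. We choose $\gamma\le q/(10I)$ so small that all margins specified this way are below $\beta$. An inverse polynomial in $n$ suffices.

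**Extra clients.** Put
$$\zeta=\frac1{20n},\qquad\mu=\frac1{4n},\qquad\rho=\frac{\zeta\mu}8.$$
Each extra client $i$ has a *slack* $\sigma_i\in(0,1/2)$. Its group 0 data lie in two private cells. One has mass $\sigma_i$, is Bayes-accepted, and has prices in $(\sigma_i,2\sigma_i)$. The other is Bayes-rejected.

All of its group 1 cells are Bayes-rejected. The shared ones, listed later, have total mass at most $1/2$. The remaining mass $p\ge1/2$ lies in a private cell with prices in $(p,(1+\zeta)p)$. If $\lambda_i\in\{0,1\}$, all private cells of $i$ keep their Bayes labels.

An *edge cell* is a group 1 cell shared by exactly two extra clients, both of slack $\mu/2$. It has mass $\mu$ at each of them and prices in $(\mu,(1+\zeta)\mu)$.

**Lemma 11.** *Suppose that $\lambda$ certifies $f$.*

*(i) If $\lambda_i>0$, then $f$ does not fully accept any group 1 cell $z$ with $p_i(z)>\sigma_i$.*

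*(ii) Every $\lambda_i$ is at most $1+\zeta$.*

*(iii) If $i$ and $j$ share an edge cell, then $\lambda_i+\lambda_j\le1+\zeta$.*

*Proof.* (i) The Bayes-rejected private cell of group 0 stays rejected, so $r_{i,0}\le\sigma_i$. Since $\mathrm{MD}_i(f)\ge0$, also $r_{i,1}\le\sigma_i$.

(ii) Otherwise the private cell of group 1 is fully accepted, contradicting (i).

(iii) Otherwise the edge cell is fully accepted and at least one of $\lambda_i,\lambda_j$ is positive, again contradicting (i). ∎

**Lemma 12.** *Suppose that the load on $T$ is below all prices in $T$. Then every minimizer $f$ of $J_\lambda$ rejects $S,T,U$. If also $\mathrm{MD}(f)\le d$, then $R(f)\ge G-\delta+\beta$, provided $\beta$ is small enough.*

*Proof.* Apply the exchange of Lemma 9 on $E,S,T,U$, leaving the new cells unchanged. It preserves the base budgets. Its effect on $J_\lambda$ through $E,S,U$ is the earlier effect on $R$, multiplied by $I_0/I$. Any change on $T$ strictly decreases $J_\lambda$, because the prices exceed the load. This proves the first claim.

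Let $e$ be the average of $f$ on $E$. Then $d\ge\mathrm{MD}(f)\ge(I_0\theta e-2n)/I$, so $\theta e\le d+2\beta$. Therefore
$$R(f)\ge\frac{1-2\beta}{1+\beta}\,\min\Big\{1-q,\frac{qu}\theta\Big\}\,(\theta-d-2\beta).$$
As $\beta\to0$, the right side tends, uniformly in $n$, to a number greater than $G-\delta/2$. ∎

### B.3 Proof of Theorem 5

We reduce from the NP-hard problem of deciding whether a graph on $n$ vertices has an independent set of size $K\le n$ [14]. In this proof each cell is a single point with a rational margin in the prescribed range. The points are distinct and have polynomial bit size. All earlier lemmas apply unchanged.

For each vertex $v$, create a client $v$ with slack $\mu/2$ and a client $\bar v$ with slack $\rho$. Their shared cells are as follows.

- For each edge $\{v,v'\}$, clients $v$ and $v'$ share an edge cell.
- Clients $v$ and $\bar v$ share a *link cell* in group 1. It has mass $\mu/4$ at $v$, mass $2\rho$ at $\bar v$, and prices in $(2\rho,4\rho)$.
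- The cell $T$ has mass $2\rho$ at each $v$, mass $\rho$ at each $\bar v$, and prices in $\big((n+K-\frac12)\rho,(n+K)\rho\big)$.

Each client's shared mass is at most $n\mu=1/4$. Set $A=n(\mu/2-2\rho)-K(\mu/4+2\rho)$.

For a set $W$ of $K$ vertices, let $f_W$ accept $T$ and the link cells of $W$, and equal $f^B$ elsewhere. The mean differences of the extra clients sum to $A$. By (3), $\mathrm{MD}(f_W)=d$, and so $R(f^\star)\le R(f_W)\le\beta$ for every graph.

*Case 1: some $W$ of size $K$ is independent.* Set $(\lambda_v,\lambda_{\bar v})=(1,0)$ for $v\in W$ and $(0,1)$ for $v\notin W$. Give the base clients budget 1, and give each extra client budget $|\mathrm{MD}_i(f_W)|$.

Every edge cell has load at most $\mu$. The link cell of $v$ has load $\mu/4>4\rho$ if $v\in W$, and load $2\rho$ otherwise. The load on $T$ is $(n+K)\rho$. So $f_W$ is the unique minimizer of $J_\lambda$.

For $v\in W$ we have $\mathrm{MD}_v(f_W)=\mu/4-2\rho>0$. For $v\notin W$ we have $\mathrm{MD}_{\bar v}(f_W)=0$. Hence $\lambda$ certifies $f_W$, and $\mathrm{Gap}(d)\le\beta\le\delta$.

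*Case 2: every independent set has size at most $K-1$.* Let $f$ be reachable, and let $\lambda$ certify it. If $\lambda_v>2\zeta$ and $\lambda_{\bar v}>0$, the link cell has load greater than $\zeta\mu/2=4\rho$. It is then accepted, contradicting Lemma 11(i) for $\bar v$. So $\lambda_v>2\zeta$ implies $\lambda_{\bar v}\le0$. With Lemma 11(ii), this gives
$$2\lambda_v+\lambda_{\bar v}\le\begin{cases}1+5\zeta,&\lambda_v\le(1+\zeta)/2,\\ 2+2\zeta,&\lambda_v>(1+\zeta)/2.\end{cases}$$
By Lemma 11(iii), the vertices of the second kind form an independent set. The load on $T$ is therefore at most
$$(n+K-1+5n\zeta)\rho=\big(n+K-\tfrac34\big)\rho,$$
which is below its price. Lemma 12 and $R(f^\star)\le\beta$ give $\mathrm{Gap}(d)\ge G-\delta$. ∎

### B.4 Proof of Theorem 6

**The family.** The extra clients are $(v,0)$ and $(v,1)$ for $v=1,\dots,n$. All have slack $\mu/2$, and each pair shares an edge cell. The prices in $T$ lie in $\big((n-\frac14)\rho,n\rho\big)$.

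Add two Bayes-rejected cells $D_1,D_2$ in group 1. The margins of $D_1$ lie in $(0.4,0.5)$. Those of $D_2$ lie in $(0.2,0.3)$, and their mean is the average of the mean margins of $T$ and $D_1$.

For $h\in\{0,1\}^n$, define instance $h$ as follows. Client $(v,h_v)$ has mass $\rho$ on each of $T$ and $D_1$. Client $(v,1-h_v)$ has mass $2\rho$ on $D_2$. We also use a *reference instance*, in which every extra client has masses $\rho/2,\rho/2,\rho$ on $T,D_1,D_2$. Set $A=n\mu-n\rho$ throughout.

All these instances have the same pooled law, and hence the same prices. We use two further facts.

**(a)** For a classifier that rejects $T,D_1,D_2$, the law of $(\hat{\mathrm y},\mathrm y,\mathrm a)$ at each client is the same in all instances. Indeed, each extra client has total mass $2\rho$ on these cells, with the same mean of $\eta$.

**(b)** If all $\lambda_i\le1+\zeta$, every minimizer of $J_\lambda$ rejects $D_1$ and $D_2$. Indeed, $\gamma\le q/(10I)$ makes the prices in $D_j$ at least $2\sum_ip_i(D_j)$, which exceeds the load.

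**Good budgets exist.** In instance $h$, put $\lambda_{(v,h_v)}=1$ and $\lambda_{(v,1-h_v)}=0$, and give the base clients budget 1. Edge cells have load $\mu$, and $T$ has load $n\rho$. So the unique minimizer $f$ of $J_\lambda$ accepts $T$ and equals $f^B$ elsewhere.

The clients with $\lambda_i=1$ have $\mathrm{MD}_i(f)=\mu/2-\rho>0$. Thus $\lambda$ certifies $f$ when each extra client has budget $|\mathrm{MD}_i(f)|$. By Lemma 10, $f$ is the unique solution. By (3), $\mathrm{MD}(f)=d$, and $R(f^\star)\le R(f)\le\beta$. This proves part 1.

**A run tests at most one instance.** Fix $\boldsymbol\varepsilon$, and let $\lambda$ certify a solution in the reference instance. By Lemma 11(iii), the load on $T$ there is at most $n(1+\zeta)\rho/2<(n-\frac14)\rho$.

Call $h$ *exceptional* for $\boldsymbol\varepsilon$ if $\sum_v\lambda_{(v,h_v)}>n-\frac14$. In that case Lemma 11(ii) gives, for every $v$,
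$$\lambda_{(v,h_v)}>\tfrac34-(n-1)\zeta>\tfrac{1+\zeta}2.$$
By Lemma 11(iii), at most one $h$ is exceptional.

Suppose that $h$ is not exceptional. Then the load on $T$ is below its prices in instance $h$ as well. By Lemma 12 and (b), in both instances every minimizer of $J_\lambda$ rejects $T,D_1,D_2$. By (a), $J_\lambda$ and all $\mathrm{MD}_i$ agree between the two instances on such classifiers. So $\lambda$ certifies the same classifiers in both.

By Lemma 10, the two instances have the same solutions, and by (a) the run returns the same reply. By Lemma 12, the returned classifier has either $\mathrm{MD}(f)>d$ or $R(f)\ge R(f^\star)+G-\delta$.

Finally, fix the tuner's random seed and let it make $Q$ runs on the reference instance. At most $Q$ strings $h$ are exceptional for these runs. For every other $h$, induction on the runs shows that the tuner makes the same queries, receives the same replies, and never succeeds. Averaging over $h$ and the seed proves part 2. ∎
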